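# Second-order bounds for the delay distribution of the M/M/$s$ queue with random arrival rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Take a first-come-first-served M/M/$s$ queue whose arrival rate is random, with known mean and variance and a known range below capacity. Van Eekelen, Hanasusanto, Hasenbein and van Leeuwaarden found the two-point arrival rate that maximizes the expected waiting time. We ask whether it is also the worst case for the entire distribution of the delay. We prove that this holds for all means, variances and ranges, in the usual stochastic order and even in the hazard rate order, if and only if $s=1$ or $s\geq 24$. These are exactly the values of $s$ for which the Erlang-C formula has a convex derivative in the arrival rate. For the other values of $s$, the tail bound can fail only at delay targets below $1/s$ mean service times. If scenarios are weighted by the number of customers they bring, it holds for every $s$ and every target. We apply the bounds to staffing when overload is possible, and to rational customers with nonlinear waiting costs.

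**Key words:** Second-order bounds, Erlang-C formula, hazard rate order, Poisson mixture model, Ramanujan's $Q$-function

## 1. Introduction

Service systems are commonly judged by the fraction of customers whose delay exceeds a target. For the M/M/$s$ queue this fraction is an explicit function of the arrival rate $\lambda$. When the market size is uncertain, $\lambda$ becomes a random variable $\Lambda$, and the fraction has to be averaged over a distribution that is itself only partly known.

Van Eekelen et al. [5] assume that the mean, variance and range of $\Lambda$ are given. They show that the *expected* waiting time is largest for a two-point market with one atom at the top of the range. We ask whether this market is the worst one for every delay target at once. If so, a provider can plan against a single scenario, however customers value their time.

The answer depends on the number of servers. It is yes for one server and for 24 or more. For each $s$ from 2 to 23, there are moment data for which the market with the largest expected wait has the *smallest* probability of delay.

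Our contributions are the following. First, we determine the shape of the second derivative of the Erlang-C formula for every $s$, which gives the threshold 24. Second, we locate the failure in small systems. For every $s$, the two-point market minimizes the hazard rate of the delay at all positive times, and it maximizes the tail probability at all targets of at least $1/s$ mean service times. Third, we show that the exceptions disappear when scenarios are weighted by their arrival rates. Thus the choice between prior and rate-biased averaging, which does not affect the worst-case market in [5], does affect it for service levels. These results assume a range below capacity. We then show that the upper tail bounds extend to markets without an upper limit, provided the variance is not too large. This gives a distribution-free version of the Halfin–Whitt formula.

Section 1.1 reviews earlier work. Section 2 derives the bounds, Section 3 applies them, and Section 4 concludes. The analysis of the Erlang-C formula is in the appendices.

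### 1.1. Related literature

Our question draws on three lines of work.

*Queues with random arrival rate.* Jongbloed and Koole [11] use Poisson mixtures to model call centers. Zan et al. [18] study staffing under arrival-rate uncertainty. Chen and Hasenbein [2] constrain the delay probability when only the mean and support of $\Lambda$ are known, and obtain asymptotically optimal staffing levels. We add variance information and obtain exact bounds for finite $s$. In rational queueing, Chen and Hasenbein [3] average over the prior distribution of $\Lambda$. Hassin et al. [10] point out that an arriving customer sees the rate-biased distribution, a property they call RASTA. We treat both conventions.

*Second-order bounds.* It is classical that two-point distributions are extremal for functions with a convex derivative [12]. Birge and Dulá [1] allow a derivative that is first convex and then concave. The closest work to ours is [5], from which we take the model and the candidate worst case. Its bounds concern expectations only. Two-point distributions are also extremal as interarrival times in the GI/M/1 queue [4, 17]. There the whole delay distribution is governed by a single number, which is not true of the mixtures studied here.

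*Convexity and beyond.* Grassmann [7] proved that the mean queue length is convex in the load, and Lee and Cohen [13] proved this for the Erlang-C formula. A convex derivative was established by Randhawa [14] for the mean queue length and in [5] for the mean waiting time. Like these authors, we differentiate a first-order differential equation repeatedly. The two means have a pole at full utilization, which makes their third derivatives positive in heavy traffic. The Erlang-C formula has no such pole, and to our knowledge the sign of its third derivative has not been determined before. A related threshold occurs in Harel [9], who shows that the inflection point of the Erlang *loss* formula lies below full utilization only for 18 or fewer servers.

## 2. Tight bounds for the delay distribution with limited market knowledge

Section 2.1 sets up the problem and Section 2.2 gives two general moment inequalities. Section 2.3 contains the main results. Section 2.4 treats the delay probability in small systems, and Section 2.5 adds a random service rate.

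### 2.1. The model

Consider a first-come-first-served M/M/$s$ queue, with time measured in mean service times. By *delay* we mean the time a customer spends in the queue before service. At arrival rate $\lambda<s$, the stationary delay exceeds $t\ge0$ with probability
$$
F_t(\lambda)=C(\lambda)e^{-(s-\lambda)t},\qquad 
\frac1{C(\lambda)}=\sum_{j=1}^{s}\frac{j\,(s-1)!}{(s-j)!}\,\lambda^{-j}. \tag{1}
$$
Here $C$ is the Erlang-C formula. It is a rational function, smooth on $[0,s]$, with $C(0)=0$ and $C(s)=1$.

Let $\mathcal P=\mathcal P(m,\sigma,\underline\lambda,\overline\lambda)$ be the set of distributions on $[\underline\lambda,\overline\lambda]$ with mean $m$ and variance $\sigma^2$. We call this ambiguity set *admissible* if
$$
0\le\underline\lambda<m<\overline\lambda<s,\qquad 0<\sigma^2<(\overline\lambda-m)(m-\underline\lambda).
$$
Throughout Section 2, $\mathcal P$ is admissible. For $\Lambda\sim\mathbb P$, define
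$$
G_{\mathbb P}(t)=\mathbb E_{\mathbb P}[F_t(\Lambda)],\qquad 
\widetilde G_{\mathbb P}(t)=\frac1m\,\mathbb E_{\mathbb P}[\Lambda F_t(\Lambda)].
$$
As in [5], we refer to these two ways of averaging as PASTA and RASTA. Let $D_{\mathbb P}$ and $\widetilde D_{\mathbb P}$ be nonnegative random variables with these tails. Their hazard rates at $t>0$ are $h_{\mathbb P}=-G_{\mathbb P}'/G_{\mathbb P}$ and $\widetilde h_{\mathbb P}=-\widetilde G_{\mathbb P}'/\widetilde G_{\mathbb P}$.

We write $X\le_{\rm st}Y$ if $\Pr(X>t)\le\Pr(Y>t)$ for all $t$. We write $X\le_{\rm hr}Y$ if $\Pr(Y>t)/\Pr(X>t)$ is nondecreasing on the whole real line. The second order implies the first [16].

For $b>m$, let $\mathbb P_b$ be the two-point distribution with mean $m$, variance $\sigma^2$ and upper atom $b$. Its lower atom and upper weight are
$$
x_b=m-\frac{\sigma^2}{b-m},\qquad \mathbb P_b(\Lambda=b)=\frac{\sigma^2}{\sigma^2+(b-m)^2}.
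$$
It belongs to $\mathcal P$ exactly when $b_0\le b\le\overline\lambda$, where $b_0=m+\sigma^2/(m-\underline\lambda)<\overline\lambda$. Put
$$
\mathbb P^+=\mathbb P_{\overline\lambda},\qquad \mathbb P^-=\mathbb P_{b_0},
$$
and use the subscripts $\pm$ for quantities computed under these distributions. By [5], $\mathbb P^+$ maximizes and $\mathbb P^-$ minimizes the expected waiting time.

### 2.2. Bounding expectations and their ratios

The first lemma is classical [12]. We include a proof because we need the identities in it. Square brackets after a function denote divided differences. Recall that a divided difference of order $k$ equals $f^{(k)}(\xi)/k!$ for some $\xi$ between the nodes.

**Lemma 1.** *Let $f$ be smooth with $f'''\ge0$ on $[\underline\lambda,\overline\lambda]$. Then*
$$\mathbb E_-[f(\Lambda)]\le\mathbb E_{\mathbb P}[f(\Lambda)]\le\mathbb E_+[f(\Lambda)]\qquad\text{for all }\mathbb P\in\mathcal P.$$
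*If $f'''>0$, then $\mathbb P^-$ is the only minimizer and $\mathbb P^+$ the only maximizer.*

*Proof.* Let $x=x_{\overline\lambda}$, and let $M$ be the quadratic that interpolates $f$ at the nodes $x,x,\overline\lambda$. The expectation of $M(\Lambda)$ is constant on $\mathcal P$, so it equals $\mathbb E_+[f(\Lambda)]$. Newton's remainder formula gives
$$
\mathbb E_+[f(\Lambda)]-\mathbb E_{\mathbb P}[f(\Lambda)]
=\mathbb E_{\mathbb P}\big[(\Lambda-x)^2(\overline\lambda-\Lambda)\,f[x,x,\overline\lambda,\Lambda]\big]. \tag{2}
$$
In the same way, the nodes $\underline\lambda,b_0,b_0$ give
$$
\mathbb E_{\mathbb P}[f(\Lambda)]-\mathbb E_-[f(\Lambda)]
=\mathbb E_{\mathbb P}\big[(\Lambda-\underline\lambda)(\Lambda-b_0)^2\,f[\underline\lambda,b_0,b_0,\Lambda]\big]. \tag{3}
$$
Both integrands are nonnegative. If $f'''>0$, each vanishes at only two points, and a distribution on two given points is determined by its mean. ∎

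A hazard rate is a ratio of two expectations. The next lemma bounds such a ratio without requiring a convex derivative in the denominator.

**Lemma 2.** *Let $g$ be smooth and nonnegative on $[\underline\lambda,\overline\lambda]$, and positive for $\lambda>0$. Suppose that $g''\ge0$ and $(\lambda g)'''\ge0$. Then $\mathbb E_{\mathbb P}[\Lambda g(\Lambda)]/\mathbb E_{\mathbb P}[g(\Lambda)]$ is maximized over $\mathcal P$ by $\mathbb P^+$ and minimized by $\mathbb P^-$.*

*Proof.* Let $b$ be $\overline\lambda$ or $b_0$, and let $c\in[0,b]$ be the value of the ratio under $\mathbb P_b$. The function
$$
f(\lambda)=(\lambda-c)g(\lambda)=\Big(1-\frac cb\Big)\lambda g(\lambda)+\frac cb(\lambda-b)g(\lambda)
$$
has expectation zero under $\mathbb P_b$. Consider a third divided difference that has $b$ among its nodes. For $\lambda g$ it is nonnegative by assumption. For $(\lambda-b)g$ it equals the second divided difference of $g$ at the other three nodes, so it is nonnegative too.

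Identities (2) and (3) hold for any smooth $f$. For $b=\overline\lambda$, (2) now gives $\mathbb E_{\mathbb P}[f(\Lambda)]\le0$. For $b=b_0$, (3) gives $\mathbb E_{\mathbb P}[f(\Lambda)]\ge0$. These are the two claims. ∎

### 2.3. Bounding the delay distribution

To use these lemmas we need to control $C'''$. Its value at full utilization turns out to be
$$
s^3C'''(s)=3\,(2Q^3-3sQ+s),\qquad Q=Q(s)=\sum_{j=0}^{s-1}\prod_{i=1}^{j}\Big(1-\frac is\Big), \tag{4}
$$
where $Q$ is Ramanujan's function. Since $Q^2\sim\pi s/2$, the right-hand side behaves as $3(\pi-3)sQ$. It is therefore positive for large $s$, but only because $\pi>3$. It is about $-0.54$ at $s=23$ and $0.37$ at $s=24$.

To pass from $\lambda=s$ to all smaller loads, we use a differential equation to find the direction in which $C'''$ can cross zero. Appendix A carries this out and proves the following result. Part (i) is known [13].

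**Lemma 3 (Third derivative of the Erlang-C formula).** *On $[0,s]$ the following hold.*

1. *(i) For every $s\ge1$, $C'\ge0$ and $C''\ge0$.*
2. *(ii) For every $s\ge1$, $sC'''+3C''\ge0$.*
3. *(iii) If $s=1$ or $s\ge24$, then $C'''\ge0$.*
4. *(iv) If $2\le s\le23$, then $C'''(s)<0$. Moreover, there is $\lambda_s\in[0,s)$ such that $C''$ is strictly increasing on $[0,\lambda_s]$ and strictly decreasing on $[\lambda_s,s]$. For $s=2$ we have $\lambda_s=0$.*

We first state the bounds that hold for any number of servers.

**Theorem 1 (Bounds for all $s$).** *Let $s\ge1$, let $\mathcal P$ be admissible, and let $\mathbb P\in\mathcal P$.*

*(i) For all $t>0$,*
$$h_+(t)\le h_{\mathbb P}(t)\le h_-(t),\qquad \widetilde h_+(t)\le\widetilde h_{\mathbb P}(t)\le\widetilde h_-(t).$$

*(ii) Under RASTA, $\widetilde D_-\le_{\rm hr}\widetilde D_{\mathbb P}\le_{\rm hr}\widetilde D_+$. In particular, $\widetilde G_-(t)\le\widetilde G_{\mathbb P}(t)\le\widetilde G_+(t)$ for all $t\ge0$.*

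*(iii) Under PASTA, $G_-(t)\le G_{\mathbb P}(t)\le G_+(t)$ for all $t\ge1/s$.*

*Proof.* Let $\mathcal K$ be the class of smooth functions on $[0,s]$ with $f,f',f'',f'''\ge0$. By Leibniz's rule, $\mathcal K$ is closed under products. Lemma 3(i) and (ii) give
$$
(\lambda C)'''=\frac\lambda s\,(sC'''+3C'')+3\Big(1-\frac\lambda s\Big)C''\ge0 .
$$
Hence $\lambda C\in\mathcal K$, and so $\lambda F_t$ and $\lambda^2F_t$ belong to $\mathcal K$ for every $t\ge0$. Also $F_t''\ge0$ by Lemma 3(i).

(i) Differentiating in $t$ gives
$$
h_{\mathbb P}(t)=s-\frac{\mathbb E_{\mathbb P}[\Lambda F_t(\Lambda)]}{\mathbb E_{\mathbb P}[F_t(\Lambda)]},\qquad
\widetilde h_{\mathbb P}(t)=s-\frac{\mathbb E_{\mathbb P}[\Lambda^2F_t(\Lambda)]}{\mathbb E_{\mathbb P}[\Lambda F_t(\Lambda)]}.
$$
Apply Lemma 2 with $g=F_t$ and with $g=\lambda F_t$.

(ii) By (i), the ratios $\widetilde G_+/\widetilde G_{\mathbb P}$ and $\widetilde G_{\mathbb P}/\widetilde G_-$ are nondecreasing on $[0,\infty)$. At $t=0$ they are at least one, by Lemma 1 with $f=\lambda C$. For $t<0$ the corresponding tail ratios equal one.

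(iii) We have
$$
F_t'''(\lambda)=e^{-(s-\lambda)t}\big(C'''+3tC''+3t^2C'+t^3C\big). \tag{5}
$$
For $t\ge1/s$ this is nonnegative by Lemma 3(i) and (ii), so Lemma 1 applies. ∎

Part (i) says that a customer who is still in the queue at any time $t\ge0$ faces the stochastically longest remaining delay in the market $\mathbb P^+$. The only obstacle to a full ordering under PASTA is therefore the probability of being delayed at all. Our main result settles when this obstacle occurs.

**Theorem 2 (The threshold of 24 servers).** *For $s\ge1$ the following are equivalent.*

*(a) $s=1$ or $s\ge24$.*

*(b) $D_-\le_{\rm hr}D_{\mathbb P}\le_{\rm hr}D_+$ for every admissible $\mathcal P$ and every $\mathbb P\in\mathcal P$.*

*(c) For every admissible $\mathcal P$, the market $\mathbb P^+$ maximizes the delay probability $G_{\mathbb P}(0)$.*

*(d) Every admissible $\mathcal P$ contains some $\mathbb P^*$ with $D_{\mathbb P}\le_{\rm st}D_{\mathbb P^*}$ for all $\mathbb P\in\mathcal P$.*

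*Proof.* Assume (a). Lemma 3(iii) and Lemma 1 give $G_-(0)\le G_{\mathbb P}(0)\le G_+(0)$. Together with Theorem 1(i), this proves (b). Clearly (b) implies (c) and (d).

Now let $2\le s\le23$. By Lemma 3(iv), $C'''<0$ on some interval $[\underline\lambda,\overline\lambda]\subset(0,s)$. Take any admissible set with this range. Lemma 1 with $f=-C$ shows that $\mathbb P^-$ is the only maximizer of $G_{\mathbb P}(0)$, and that $\mathbb P^+$ is the minimizer. So (c) fails. By (5), $F_1'''>0$ on this interval, so $\mathbb P^+$ is the only maximizer of $G_{\mathbb P}(1)$. Hence (d) fails too. ∎

The target $1/s$ in Theorem 1(iii) cannot be replaced, for all $s$, by $\kappa/s$ with $\kappa<1$. Indeed, for $s=2$ we have $C=\lambda^2/(2+\lambda)$ and $F_t'''(0)=3(t-\frac12)e^{-2t}$. For $t<1/2$ the bounds are therefore reversed on ranges close to zero.

Lemma 3(ii) also recovers the convex derivative of the mean wait proved in [5]. With $u=s-\lambda\in(0,s]$, the mean delay is $C/u$, and
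$$
(C/u)'''=(uC'''+3C'')/u^2+6C'/u^3+6C/u^4\ge0 .
$$

Table 1 illustrates the theorems for two servers. Here $\mathbb P^+$ puts equal mass on $1/2$ and $3/2$, while $\mathbb P^-$ puts mass $1/5$ on $0$ and $4/5$ on $5/4$. The PASTA tails cross before $t=1/2$, and the RASTA tails do not cross.

**Table 1.** Tail probabilities of the delay for $s=2$, $m=1$, $\sigma=1/2$ and range $[0,3/2]$.

| $t$ | $G_-(t)$ | $G_+(t)$ | $\widetilde G_-(t)$ | $\widetilde G_+(t)$ |
|---|---|---|---|---|
| 0 | 0.3846 | 0.3714 | 0.4808 | 0.5071 |
| 0.25 | 0.3189 | 0.3180 | 0.3986 | 0.4427 |
| 0.5 | 0.2643 | 0.2739 | 0.3304 | 0.3873 |
| 1 | 0.1817 | 0.2061 | 0.2271 | 0.2980 |
| 2 | 0.0858 | 0.1207 | 0.1073 | 0.1786 |

### 2.4. The delay probability in small systems

For $2\le s\le23$ the worst case for the delay probability still has two atoms, but the upper atom can lie below $\overline\lambda$. The argument is an instance of the convex–concave criterion of Birge and Dulá [1].

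**Proposition 1.** *Let $2\le s\le23$ and let $\mathcal P$ be admissible. Then*
$$
\max_{\mathbb P\in\mathcal P}G_{\mathbb P}(0)=\max_{b_0\le b\le\overline\lambda}\ \frac{\sigma^2C(b)+(b-m)^2C(x_b)}{\sigma^2+(b-m)^2}.
$$
*The maximum is attained at $b=\overline\lambda$ if $\overline\lambda\le\lambda_s$, and at $b=b_0$ if $\underline\lambda\ge\lambda_s$.*

*Proof.* By strong duality for the moment problem [5, Lemma 1], there are an optimal $\mathbb P$ and a quadratic $M\ge C$ on $[\underline\lambda,\overline\lambda]$ such that $\mathbb P$ is supported on $\{M=C\}$. Suppose that this set contains points $z_1<z_2<z_3$. Then $M-C$ has a local minimum at $z_2$ and a local maximum in each of $(z_1,z_2)$ and $(z_2,z_3)$. So $C''(z_2)\le M''$, while $C''\ge M''$ somewhere on each side of $z_2$. As $M''$ is constant, this contradicts Lemma 3(iv).

Since $\sigma>0$, it follows that $\mathbb P$ has exactly two atoms. The last claim is Lemma 1 applied to $C$ or $-C$. ∎

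### 2.5. Random service rate

Now let the service rate be a random variable independent of $\Lambda$, with known mean, variance and range $[\underline\mu,\overline\mu]$. Assume that its variance is positive and less than the largest one allowed by its mean and range. Let $\mathbb P^-_\mu$ be the analogue of $\mathbb P^-$ for these data.

**Proposition 2.** *Suppose that $\overline\lambda<s\underline\mu$, in place of $\overline\lambda<s$. Under RASTA, the probability that the delay exceeds $t$ is maximized by $\mathbb P^+\otimes\mathbb P^-_\mu$ for all $s$ and all $t\ge0$. Under PASTA the same holds if $s=1$, $s\ge24$, or $t\ge1/(s\underline\mu)$.*

*Proof.* Given $\lambda$ and $\mu$, the tail probability is $F_{\mu t}(\lambda/\mu)=C(a)e^{-(s\mu-\lambda)t}$ with $a=\lambda/\mu$. The first three $\mu$-derivatives of $C(a)$ are
$$
-\frac{aC'}{\mu},\qquad \frac{a^2C''+2aC'}{\mu^2},\qquad -\frac{a^3C'''+6a^2C''+6aC'}{\mu^3}.
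$$
They alternate in sign, because $aC'''+3C''\ge0$. So do the derivatives of $e^{-s\mu t}$. The tail probability therefore has a nonpositive third derivative in $\mu$. By Lemma 1, $\mathbb P^-_\mu$ is the worst case for each fixed $\lambda$. By Theorems 1 and 2, after rescaling time, $\mathbb P^+$ is the worst case for each fixed $\mu$. Independence allows the two substitutions to be made in turn. ∎

## 3. Staffing and rational queueing

Section 3.1 removes the upper limit on the market size. Section 3.2 considers customers who decide whether to join.

### 3.1. Model with unbounded market size

A bound on the expected wait requires stability in every scenario. A service level remains meaningful when overload is possible. We set $F_t(\lambda)=1$ for $\lambda\ge s$, which is the limiting probability that a customer in such a scenario waits longer than $t$. Let $\mathcal P_\infty$ contain all distributions on $[0,\infty)$ with mean $m$ and variance $\sigma^2$.

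**Theorem 3 (Mean and variance only).** *Suppose that $0<\sigma^2\le m(s-m)$, and put $x=m-\sigma^2/(s-m)$. For all $s\ge1$ and $t\ge0$,*
$$
\max_{\mathbb P\in\mathcal P_\infty}\widetilde G_{\mathbb P}(t)=\frac{\sigma^2s+(s-m)^2\,xF_t(x)}{m\,(\sigma^2+(s-m)^2)}. \tag{6}
$$
*If $s=1$, $s\ge24$, or $t\ge1/s$, then also*
$$
\max_{\mathbb P\in\mathcal P_\infty}G_{\mathbb P}(t)=\frac{\sigma^2+(s-m)^2F_t(x)}{\sigma^2+(s-m)^2}. \tag{7}
$$
*Both maxima are attained by the two-point distribution $\mathbb P_s$.*

*Proof.* The assumption gives $0\le x<m<s$. Let $f=\lambda F_t$ for (6) and $f=F_t$ for (7). In both cases $f''\ge0$ and $f'''\ge0$ on $[0,s]$. Let $M$ be the quadratic that interpolates $f$ at $x,x,s$. As in (2), $M\ge f$ on $[0,s]$.

The leading coefficient of $M$ is $f[x,x,s]\ge0$, so $M$ is convex. Hence
$$
M(\lambda)\ge f(s)+f[x,s](\lambda-s),\qquad\lambda\ge s .
$$
For $f=F_t$ we have $f(s)=1$ and $f[x,s]\ge0$. For $f=\lambda F_t$ we have $f(s)=s$ and $f[x,s]\ge1$. So $M\ge f$ on $[s,\infty)$ as well. Therefore $\mathbb E_{\mathbb P}[f(\Lambda)]\le\mathbb E_{\mathbb P}[M(\Lambda)]=\mathbb E_{\mathbb P_s}[f(\Lambda)]$ for all $\mathbb P\in\mathcal P_\infty$. ∎

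Under these conditions, one evaluation of the Erlang-C formula decides whether $s$ servers meet a service level in every market with the given moments. For large systems the test has a simple limit. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density, and put $\alpha(\gamma)=\big(1+\gamma\Phi(\gamma)/\varphi(\gamma)\big)^{-1}$.

**Corollary 1 (Robust square-root staffing).** *Let $m\to\infty$ with $(s-m)/\sqrt m\to\beta>0$, $\sigma/\sqrt m\to\kappa>0$ and $t\sqrt m\to\tau\ge0$. Then the worst-case probabilities (6) and (7) both converge to*
$$
\frac{\kappa^2+\beta^2\alpha(\gamma)e^{-\gamma\tau}}{\kappa^2+\beta^2},\qquad\gamma=\beta+\frac{\kappa^2}{\beta}.
$$

*Proof.* The conditions of Theorem 3 hold for large $m$. We have $x/m\to1$, $s/m\to1$ and $(s-x)/\sqrt x\to\gamma$. By Halfin and Whitt [8], the last limit implies $C(x)\to\alpha(\gamma)$. Also $(s-x)t\to\gamma\tau$. ∎

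### 3.2. Model with nonlinear waiting costs

In the rational queueing model of [5], customers do not observe the queue. They receive a value $R$, pay a price $p$, and incur a cost proportional to their time in the system. We replace this cost by any nonnegative nondecreasing function $c$ of that time, such as a penalty for a missed deadline.

Suppose that the others join with probability $q\in(0,1]$, so that the effective arrival rate is $q\Lambda$. Let $J_{\mathbb P}(q)\in[0,\infty]$ be the expected cost of joining. An ambiguity-averse customer assigns to joining the utility
$$
U(q)=R-p-\sup_{\mathbb P\in\mathcal P}J_{\mathbb P}(q).
$$

**Proposition 3.** *Let $\mathcal P$ be admissible. Assume either RASTA, or PASTA with $s=1$ or $s\ge24$. Then $U(q)=R-p-J_+(q)$ for every $q\in(0,1]$ and every such cost function $c$.*

*Proof.* The distribution of $q\Lambda$ ranges over the admissible set $\mathcal P(qm,q\sigma,q\underline\lambda,q\overline\lambda)$, whose upper two-point distribution is the image of $\mathbb P^+$. By Theorems 1 and 2, this distribution gives the stochastically largest delay. Adding an independent service time preserves the order, and $c$ is nondecreasing. ∎

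In these cases the ambiguous market has the same joining equilibria, at every price, as the market with known distribution $\mathbb P^+$. The expected revenue $pqm$ depends on the market only through $q$ and $m$, so the firm's pricing problems coincide too.

## 4. Conclusions and further research

For ranges below capacity, the two-point market of [5] always gives the smallest hazard rate of the delay. Under rate-biased averaging it also gives the stochastically largest delay. Under prior averaging this is guaranteed exactly for $s=1$ and $s\ge24$.

For $2\le s\le23$ under prior averaging, we have found the worst case at $t=0$ and at all $t\ge1/s$. We have not determined it in general for $0<t<1/s$. Another open direction is the worst-case service level when the arrival and service rates are dependent.

## Appendix A. Proof of Lemma 3

For $s=1$ we have $C=\lambda$. For $s=2$ we have $C=\lambda^2/(2+\lambda)$, so that
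$$
C''=\frac{8}{(2+\lambda)^3},\qquad C'''=-\frac{24}{(2+\lambda)^4},\qquad 2C'''+3C''=\frac{24\lambda}{(2+\lambda)^4}.
$$
The lemma follows in both cases. From now on $s\ge3$ and $0<\lambda\le s$. The inequalities extend to $\lambda=0$ by continuity.

We need two facts about $Q=Q(s)$, which are proved in Appendix B.

**Lemma 4.** *Let $s\ge3$.*

*(i) $2Q^2(Q+1)>s(3Q+1)$. Since $Q\ge1$, this implies $Q^2>s$.*

*(ii) $2Q^3-3sQ+s$ is negative for $s\le23$ and positive for $s\ge24$.*

Write $\theta=\lambda\,\mathrm d/\mathrm d\lambda$. We use the following principle three times.

> $(*)$ If $f$ is smooth on $(0,s]$, $f(s)>0$, and $\theta f<0$ at every zero of $f$, then $f>0$ on $(0,s]$.

Indeed, if $f$ had a zero, then $\theta f\ge0$ would hold at its largest zero.

**Step 1: differential equations.** Put
$$
u=s-\lambda,\qquad S=(s-1)!\,\lambda^{1-s}\sum_{k=0}^{s-1}\frac{\lambda^k}{k!},\qquad H=CS,\qquad r=\frac{\theta C}{C},\qquad y=r-1 .
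$$
Comparing coefficients with (1) gives $1/C=1+uS/\lambda$, or equivalently $uH=\lambda(1-C)$. Direct differentiation gives $\theta S=(1-u)S-\lambda$, and then $\theta(1/C)=-S-u/C$. It follows that
$$
r=H+u,\qquad \theta H=(r+1)H-\lambda. \tag{8}
$$
In particular $0<H\le r$, and $H=r=Q$ at $\lambda=s$.

By (1), $r$ is the mean of $j$ under weights proportional to the terms of that sum, and $-\theta r$ is the variance. Hence $\theta r<0$. Since $Q(s)$ increases with $s$,
$$
r\ge Q(s)\ge Q(3)=\tfrac{17}{9},\qquad y\ge\tfrac89. \tag{9}
$$

Define
$$
T=\frac{\lambda^2C''}{yC},\qquad \delta=r-T,\qquad Z=r(H+3r)-\lambda .
$$
From $\lambda^2C''=C(\theta r+ry)$ we get $\theta r=-y\delta$, so $\delta>0$. By (8), $\theta H=\theta r+\lambda=\lambda-y\delta$. Equating the two expressions for $\theta H$ gives
$$
2\lambda=(r+1)H+y\delta,\qquad\text{and hence}\qquad 2Z=6r^2+y(H-\delta). \tag{10}
$$
Apply $\theta$ to the first identity and divide by $y$. This gives $\theta\delta=\delta(r+1+H+\delta)-\lambda$, so that
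$$
\theta T=\lambda-\delta(2r+H+\delta)=T(H+4r-T)-Z. \tag{11}
$$
Finally, $\lambda^3C'''=(\theta-2)(yTC)$ gives
$$
\lambda^3C'''=yC\big[(H+4r-2)T-Z\big]. \tag{12}
$$

At $\lambda=s$, (10) gives $s^2C''(s)=2(Q^2-s)$, and then (12) gives (4). Consequently
$$
s^2\big(sC'''(s)+3C''(s)\big)=3\big[2Q^2(Q+1)-s(3Q+1)\big].
$$
Lemma 4 now shows that $C''(s)>0$ and $sC'''(s)+3C''(s)>0$. It also shows that $C'''(s)$ is negative for $s\le23$ and positive for $s\ge24$.

**Step 2: proof of (i).** We have $C'>0$ because $r>0$. At a zero of $T$ we have $\delta=r$, so (10) and (11) give $2\theta T=-6r^2+y(r-H)<0$. As $T(s)>0$, principle $(*)$ gives $T>0$, that is, $C''>0$.

**Step 3: the ratio of the third and second derivatives.** Put $\varepsilon=-\lambda C'''/C''$ and $V=Z/T$. By (12), $V=H+4r-2+\varepsilon$. Inserting $Z=V(r-\delta)$ in (10) yields
$$
\delta\,(2H+7r-3+2\varepsilon)=(r+1)H+2r(r-2+\varepsilon). \tag{13}
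$$

We next compute $\theta\varepsilon$. By (11), $\theta T/T=2-\varepsilon-T$. Also
$$
\theta Z=y\big[\lambda-\delta(H+7r)\big]=y\big[\theta T-\delta(5T+4\delta)\big].
$$
Therefore
$$
\theta V=(y-V)(2-\varepsilon-T)-5y\delta-\frac{4y\delta^2}{T}.
$$
Since $\theta(H+4r)=\lambda-5y\delta$, we obtain
$$
-\theta\varepsilon=\frac{4y\delta^2}{T}+(\lambda-Z+yT)+(V-y)(2-\varepsilon).
$$
By (10), $\lambda-Z+yT=H-2r^2-r$. Substituting this and $V-y=H+3r-1+\varepsilon$ gives
$$
-\theta\varepsilon=\frac{4y\delta^2}{r-\delta}+(3-\varepsilon)H-(2r-1)(r-2)-\varepsilon(3y+\varepsilon). \tag{14}
$$

Suppose that $0\le\varepsilon\le3$. For fixed $r$ and $\varepsilon$, the solution $\delta$ of (13) increases with $H$, because its derivative has the sign of $3r^2+12r-3-2\varepsilon y>0$. As $H\le r$, it follows that
$$
\delta\le\frac{r(3y+2\varepsilon)}{9y+6+2\varepsilon},\qquad r-\delta\ge\frac{6r^2}{9y+6+2\varepsilon}. \tag{15}
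$$

**Step 4: proof of (ii).** Let $f=3\lambda/s-\varepsilon$. It has the sign of $sC'''+3C''$, so $f(s)>0$. Consider a zero of $f$. There $\varepsilon=3\lambda/s\in(0,3)$ and $\theta f=\varepsilon-\theta\varepsilon$. Moreover,
$$
(3-\varepsilon)H=\frac{3uH}{s}=\varepsilon(1-C)\le\varepsilon .
$$
Since $9y+6+2\varepsilon\ge2(3y+2\varepsilon)$, (15) gives
$$
\frac{4y\delta^2}{r-\delta}\le\frac{2y(3y+2\varepsilon)^2}{3(9y+6+2\varepsilon)}\le y^2+\frac23\varepsilon y .
$$
Substituting both bounds in (14), we find
$$
\begin{aligned}
\theta f&\le y^2+\tfrac23\varepsilon y+2\varepsilon-(2y+1)(y-1)-\varepsilon(3y+\varepsilon)\\
&=(y+\varepsilon)(2-y-\varepsilon)+\big[1-y(1+\tfrac13\varepsilon)\big].
\end{aligned}
$$
Now $r>u=s(3-\varepsilon)/3\ge3-\varepsilon$. So $y+\varepsilon>2$, and the first term is negative. The bracket is negative if $y\ge1$. If $y<1$, then $\varepsilon>1$, and by (9) the bracket is less than $1-\frac89\cdot\frac43<0$. Thus $\theta f<0$, and $(*)$ proves (ii).

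**Step 5: proof of (iii).** Put $K=-\varepsilon$, which has the sign of $C'''$. At a zero of $K$, (13) and (14) give $\delta=\Delta(r,H)$ and $\theta K=\Theta(r,H)$, where
$$
\Delta=\frac{(r+1)H+2r(r-2)}{2H+7r-3},\qquad g=\frac{\Delta^2}{r-\Delta},\qquad \Theta=4yg+3H-(2r-1)(r-2).
$$
Regard these as functions of two independent variables on
$$
\mathcal R=\{(r,H):\ r\ge\tfrac{17}9,\ 0\le H\le r,\ \Delta\ge0\}.
$$
Every zero of $K$ gives a point of $\mathcal R$. On $\mathcal R$, the functions $\Delta$, $g$ and $\Theta$ increase strictly with $H$. Comparing with $H=r$ gives
$$
\Delta\le\frac{ry}{3r-1}<\frac r3,\qquad g\le\frac{y^2}{2(3r-1)}\le\frac y6,\qquad \Theta\le-\frac{4r(r^2-5r+2)}{3r-1}. \tag{16}
$$
If $s\ge24$, then $r\ge Q>\sqrt{24}>4.8$, so $r^2-5r+2>0$. Hence $\theta K<0$ at every zero of $K$. As $K(s)>0$, principle $(*)$ proves (iii).

**Step 6: proof of (iv).** We first show that $\Theta$ decreases strictly with $r$ on $\mathcal R$. We have
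$$
\frac{\partial\Delta}{\partial r}=\frac{H+4r-4-7\Delta}{2H+7r-3}\le\frac12 .
$$
Indeed, this inequality is equivalent to $r-5\le14\Delta$. That is clear for $r\le5$, and for $r>5$ it follows from $\Delta\ge\Delta(r,0)\ge2(r-2)/7$. With $\omega=\Delta/r\in[0,\frac13)$ we get
$$
\frac{\partial g}{\partial r}=\frac{\omega(2-\omega)\,\partial\Delta/\partial r-\omega^2}{(1-\omega)^2}\le\frac{2\omega-3\omega^2}{2(1-\omega)^2}\le\frac12,
$$
where the last step is $(1-2\omega)^2\ge0$. By (16),
$$
\frac{\partial\Theta}{\partial r}=4g+4y\frac{\partial g}{\partial r}-(4y-1)\le1-\frac43y<0 .
$$

As $\lambda$ increases, $r$ decreases strictly. At the same time $H=\lambda\,(C(s)-C(\lambda))/(s-\lambda)$ increases strictly, because $C$ is increasing and convex. Let two zeros of $K$, in increasing order, give the points $(r_1,H_1)$ and $(r_2,H_2)$. Then $H_1<H_2\le r_2<r_1$, and
$$
\Theta(r_1,H_1)<\Theta(r_1,H_2)<\Theta(r_2,H_2).
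$$
Both segments used in this comparison lie in $\mathcal R$, since the numerator of $\Delta$ increases with $H$ and with $r$. Thus $\theta K$ increases strictly from one zero of $K$ to the next.

Now let $3\le s\le23$. The rational function $K$ has finitely many zeros, and $K(s)<0$. Also $K(0+)=s-2>0$, because $C\sim\lambda^s/s!$ near zero. At the last zero $\theta K\le0$, so $\theta K<0$ at every earlier zero. A passage of $K$ from negative to positive values would require an earlier zero with $\theta K\ge0$. Hence $K$ changes sign exactly once, from positive to negative. This proves (iv). ∎

## Appendix B. Proof of Lemma 4

We use two published estimates. Flajolet et al. [6] proved Ramanujan's assertion that
$$
Q(s)=\frac{s!\,e^s}{2s^s}-\frac13-\frac{4}{135(s+k_s)},\qquad \frac2{21}\le k_s\le\frac8{45}.
$$
Robbins [15] proved that $s!=\sqrt{2\pi s}\,(s/e)^se^{\xi_s}$ with $1/(12s+1)<\xi_s<1/(12s)$. Hence
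$$
Q=\sqrt{\frac{\pi s}2}-\frac13+\frac{c_s}{\sqrt s},\qquad c_s=\sqrt{\frac\pi2}\,s\,(e^{\xi_s}-1)-\frac{4\sqrt s}{135(s+k_s)} .
$$

The number $c_s$ exceeds $\sqrt{\pi/2}\,s/(12s+1)-4/(135\sqrt s)$, which increases with $s$. Evaluating at $s=3$ and $s=24$ gives
$$
c_s>0.08\quad(s\ge3),\qquad c_s>0.098\quad(s\ge24). \tag{17}
$$
For $s\ge6$ we have $e^{\xi_s}-1<1.007/(12s)$, and $\sqrt s/(s+8/45)$ decreases with $s$. Therefore
$$
c_s<\frac{1.007}{12}\sqrt{\frac\pi2}-\frac{4\sqrt{23}}{135(23+8/45)}<0.0991\qquad(6\le s\le23). \tag{18}
$$

(i) Put $v=Q+\frac13$. By (17), $v^2>\pi s/2+0.2>3s/2+1/3$ for $s\ge3$. Hence
$$
2Q^2(Q+1)-s(3Q+1)=2v\Big(v^2-\frac{3s}2-\frac13\Big)+\frac4{27}>0 .
$$

(ii) For $s=3,4,5$ we have $Q=\frac{17}9,\frac{71}{32},\frac{1569}{625}$. In each case $2Q^2+s/Q-3s<-\frac14$, which gives the claim.

Let $s\ge6$ and $w=\sqrt{3s/2}\ge3$. We need the sign of $\psi(Q)$, where $\psi(x)=x^3-w^2(x-\frac13)$. For $c\in\{\frac1{24},\frac1{20}\}$, put $d=\frac16+\frac cw$, so that $\frac16<d<\frac14$. Expanding gives
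$$
\psi(w-d)=w\Big(\frac1{12}-2c\Big)+c+\frac{3c^2}{w}-d^3 .
$$
For $c=\frac1{24}$ this exceeds $\frac1{24}-\frac1{64}>0$. For $c=\frac1{20}$ it is less than $\frac1{400}-\frac1{216}<0$.

The function $\psi$ increases on $(\sqrt{s/2},\infty)$. This interval contains $w-d$, and it contains $Q$ by (i). So it suffices to compare $Q$ with $w-d$. With $A=\sqrt{\pi/2}-\sqrt{3/2}\in(0.02856,\,0.02857)$,
$$
Q-(w-d)=A\sqrt s+\frac{c_s+c\sqrt{2/3}}{\sqrt s}-\frac16 . \tag{19}
$$

For $s\ge24$ take $c=\frac1{24}$. By (17), the right-hand side of (19) exceeds
$$
0.02856\sqrt s+\frac{0.132}{\sqrt s}-\frac16 .
$$
This expression increases for $s\ge24$, and at $s=24$ it is greater than $0.1668-\frac16>0$. Hence $\psi(Q)>0$.

For $6\le s\le23$ take $c=\frac1{20}$. By (18), the right-hand side of (19) is less than
$$
0.02857\sqrt s+\frac{0.14}{\sqrt s}-\frac16 .
$$
This expression is convex in $\sqrt s$. It is less than $0.128-\frac16<0$ at $s=6$, and less than $0.1663-\frac16<0$ at $s=23$. It is therefore negative in between, and $\psi(Q)<0$. ∎
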